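\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theorembodyfont{\rm}
\newtheorem{example}{Example}
\newcommand{\qed}{\nobreak\hfill $\square$\medskip}
\def\proof{\noindent{\it Proof.} }
\def\<{\langle}
\def\>{\rangle}
\def\Tr{{\rm Tr}\,}
\def\tr{{\rm tr}\,}
\def\Det{{\rm Det}\,}
\def\Diag{{\rm Diag}}
\def\HS{{\rm HS}}
\def\im{{\rm i}}
\def\one{{\bf 1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\LARGE\bf Nearly Complementary Two-Outcome}
\bigskip
\centerline{\LARGE\bf Measurements in Every Dimension}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} The state of a $k$-level system is estimated by linear inversion from $k^2-1$ two-outcome measurements, each repeated equally often, and the mean quadratic error matrix is averaged over a unitarily invariant prior. Its determinant has a lower bound which is reached only by complementary observables. It is proved that the bound can be reached up to a factor $1+O_\varepsilon(k^{-2/5+\varepsilon})$, for every $\varepsilon>0$ and with no arithmetic condition on $k$. The observables are explicit, and their whole error matrix is asymptotic to that of a complementary scheme. In odd dimensions some loss is shown to be unavoidable: the factor is at least $1+k^{-2}$ for every choice of the measurements.
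\end{quote}

\section{Introduction}

A density matrix of order $k$ has $k^2-1$ real parameters, and a two-outcome measurement gives access to one linear combination of them. So at least $k^2-1$ such measurements are needed, and one may ask for their best choice. Petz, Hangos and Magyar \cite[Theorem 3]{PHM} answered this for a qubit: three complementary observables minimize the determinant of the average mean quadratic error matrix.

Petz and Ruppert \cite[Theorem 1]{PR} extended the statement to $k$ levels, for effects with a common spectrum. Their result identifies the optimum provided that $k^2-1$ complementary measurements exist. Such families were constructed, as packings of half-dimensional subspaces, by Bodmann and Haas \cite{BH} when $k$ is a power of $2$, and by Koc\'ak and Niepel \cite{KN} when $k$ is the order of a Hadamard matrix. Numerical optimization has been used in other small dimensions \cite{IR,IBR}, and for $k=6$ it comes very close to the complementary value \cite{IBR}. I do not know of an earlier result that determines the optimum asymptotically for general $k$, or along any sequence of odd dimensions.

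The present paper removes the existence assumption at the price of a factor that tends to $1$. Let $R_k$ be the infimum of the determinant over all schemes of $k^2-1$ two-outcome measurements, divided by the value that a complementary scheme would give. We show that
$$
1\le R_k\le 1+O_\varepsilon(k^{-2/5+\varepsilon})\quad\mbox{for all $k$},
\qquad
R_k\ge 1+k^{-2}\quad\mbox{for odd $k\ge3$}.
$$
Here $R_k$ is the ratio of the full determinants of order $k^2-1$, with no root taken. The upper bound is therefore strong enough to control every eigenvalue of the error matrix. Measurements with more than two outcomes are not considered.

\section{The estimation scheme}

Let $k\ge2$ and $N=k^2-1$. For $k\times k$ matrices we use the normalized trace $\tr A=\Tr A/k$, the inner product $\<A,B\>=\tr A^*B$ and the norms $\|A\|_p=(\tr|A|^p)^{1/p}$. The traceless part of $A$ is $A^\circ=A-(\tr A)I$. The notation $\|\cdot\|_\HS$ is kept for the unnormalized Hilbert--Schmidt norm, which will be applied to Gram matrices and error matrices.

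A state is written as $\rho=(I+\theta)/k$, where $\theta$ belongs to the $N$-dimensional Euclidean space of traceless self-adjoint matrices. We fix an orthonormal basis $f_1,\dots,f_N$ of this space and identify $\theta$ with its coordinate vector.

A measurement with outcomes $\pm1$ is a POVM $\{(I+A)/2,(I-A)/2\}$, where $-I\le A\le I$. The mean of the outcome is
$$
\Tr\rho A=\tr A+\<A^\circ,\theta\>.
$$
It is a von Neumann measurement if $A^2=I$. Two such measurements are {\bf complementary} if their traceless parts are orthogonal.

A {\bf scheme} consists of measurements $A_1,\dots,A_N$ with linearly independent traceless parts. Their spectra are arbitrary. Each is performed on $r$ copies of the system, and the estimate is found by equating the means with the sample means. This is the unconstrained estimate of \cite{PHM}. If $T$ is the matrix whose rows are the coordinates of the $A_i^\circ$, then the {\bf mean quadratic error matrix} is
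\begin{equation}\label{E:V}
V(\theta)=\frac1r\,T^{-1}\,\Diag\big(1-(\Tr\rho A_i)^2\big)\,(T^{-1})^t .
\end{equation}

Let $\mu$ be any unitarily invariant probability measure on the states. Conjugation by unitaries acts irreducibly on the traceless self-adjoint matrices, so
$$
\int\theta\,d\mu=0,\qquad \int\theta\theta^t\,d\mu=\alpha I
$$
for some number $\alpha$. Since $\|\theta\|_2^2\le k-1$, we have $0\le\alpha\le1/(k+1)$. The {\bf normalized average error matrix} is
$$
W=\frac{r}{1-\alpha}\int V(\theta)\,d\mu ,
$$
and $R_k$ is the infimum of $\Det W$ over all schemes. All bounds below are uniform in $\mu$ and $r$.

For a given scheme put
$$
t_i=\tr A_i,\qquad s_i=\|A_i^\circ\|_2,\qquad X_i=\frac{A_i^\circ}{s_i},\qquad
\eta_i=\frac{1-\tr A_i^2}{s_i^2}\ge0 .
$$
Let $G=(\<X_i,X_j\>)$ be the Gram matrix, with eigenvalues $\lambda_1,\dots,\lambda_N$. We shall use the function
\begin{equation}\label{E:phi}
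\varphi(\lambda)=\lambda-1-\log\lambda=\int_1^\lambda\frac{u-1}{u}\,du
\ \ge\ \frac{(\lambda-1)^2}{2\max(1,\lambda)} .
\end{equation}

\begin{prop}\label{P:det}
For every scheme,
\begin{equation}\label{E:det}
\log\Det W=\sum_{j=1}^N\varphi(\lambda_j)
+\sum_{i=1}^N\log\Big(1+\frac{\eta_i}{1-\alpha}\Big).
\end{equation}
Hence $\Det W\ge1$, with equality exactly for pairwise complementary von Neumann measurements. For any scheme of von Neumann measurements, the eigenvalues of $W$ are the numbers $1/\lambda_j$.
\end{prop}

\proof
The average of $1-(\Tr\rho A_i)^2$ is
$$
1-t_i^2-\alpha s_i^2=s_i^2(1-\alpha+\eta_i).
$$
Write $T=\Diag(s_i)X$, so that $XX^t=G$. Then (\ref{E:V}) gives
$$
W=X^{-1}\,\Diag\Big(1+\frac{\eta_i}{1-\alpha}\Big)(X^{-1})^t .
$$
As $\Tr G=N$, we have $-\log\Det G=\sum_j\varphi(\lambda_j)$, and (\ref{E:det}) follows. The first sum vanishes exactly when $G=I$, and the second exactly when all $A_i^2=I$. In the latter case $W=(X^tX)^{-1}$. \qed

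This is the volume argument of \cite{PHM,PR}, written for arbitrary spectra. The same volume appears in the information-theoretic approach of Wootters and Fields \cite{WF}.

\begin{example}
For $k=2$ the Pauli matrices can be taken as the basis $f_i$, and $\theta$ becomes the Bloch vector. The uniform measure on the Bloch ball has $\alpha=1/5$. Three orthogonal spin directions give $W=I$, so $R_2=1$, which is the theorem of \cite{PHM}. For $k=2^m$ the nontrivial tensor products of Pauli matrices give $R_k=1$ as well. \qed
\end{example}

\section{Systems of odd dimension}

Proposition \ref{P:det} puts no condition on the ranks of the spectral projections of the $A_i$. Nevertheless, the parity of $k$ matters.

\begin{thm}\label{T:odd}
If $k\ge3$ is odd, then every scheme satisfies $\log\Det W\ge k^{-2}$. Moreover,
$$
\log R_k\ge\frac{4-O(1/k)}{k^2}
$$
as $k\to\infty$ through odd values.
\end{thm}

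\proof
We estimate the traceless matrix $Z=\sum_iX_i^2-NI$ in two ways.

The sum $\sum_af_a^2$ is independent of the orthonormal basis. So it commutes with all unitaries, and taking the trace shows that it equals $NI$. With $F=X^tX$ we obtain
$$
Z=\sum_{a,b}(F-I)_{ab}f_af_b,\qquad
\|Z\|_2^2=\sum_{a,b}(F-I)_{ab}\<f_a,J(f_b)\>,
$$
where $J(A)=(ZA+AZ)/2$. If $z_1,\dots,z_k$ are the eigenvalues of $Z$, then those of $J$ on the full matrix space are $(z_l+z_m)/2$. Since $\sum_l z_l=0$, this gives $\|J\|_\HS^2=k^2\|Z\|_2^2/2$. The matrices $F$ and $G$ have the same spectrum, so the Schwarz inequality yields
\begin{equation}\label{E:Zup}
\|Z\|_2\le\frac{k}{\sqrt2}\,\|G-I\|_\HS .
\end{equation}

Next let $D_i=I-A_i^2\ge0$, $\gamma_i=2t_i/s_i$ and $\eta=\sum_i\eta_i$. Squaring $A_i=t_iI+s_iX_i$ gives $X_i^2=I-\gamma_iX_i-D_i^\circ/s_i^2$, so
$$
Z=-\sum_i\gamma_iX_i-\sum_i\frac{D_i^\circ}{s_i^2}.
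$$
Positivity implies $\|D_i^\circ\|_2\le\|D_i\|_2\le\sqrt k\,\tr D_i=\sqrt k\,\eta_is_i^2$. Hence
\begin{equation}\label{E:Zlow}
\|Z\|_2\ge\sqrt{\lambda_{\min}}\,\Big(\sum_i\gamma_i^2\Big)^{1/2}-\sqrt k\,\eta .
\end{equation}

Now we use that $k$ is odd. An eigenvalue $a$ of $A_i$ is at distance $1-|a|\le1-a^2$ from one of the numbers $\pm1$, and a sum of $k$ signs has modulus at least $1$. Thus $|\Tr A_i|\ge1-\Tr D_i$. Since $s_i\le1$, we get $|\gamma_i|+2\eta_i\ge2/k$, and therefore
$$
\Big(\sum_i\gamma_i^2\Big)^{1/2}\ge\frac{2\sqrt N}{k}-2\eta .
$$
Together with (\ref{E:Zup}) and (\ref{E:Zlow}), this shows that
\begin{equation}\label{E:key}
\sqrt{\lambda_{\min}}\,\Big(\frac{2\sqrt N}{k}-2\eta\Big)
\le\frac{k}{\sqrt2}\,\|G-I\|_\HS+\sqrt k\,\eta .
\end{equation}

Suppose that $\log\Det W<k^{-2}\le1/9$, and write $\sum_j\varphi(\lambda_j)=u/k^2$ with $0\le u<1$. By (\ref{E:phi}), all $\lambda_j$ lie in $[0.52,1.6]$ and $\|G-I\|_\HS^2\le3.2\,u/k^2$. By (\ref{E:det}), $\log(1+\eta)\le(1-u)/k^2$, whence $\eta\le1.06(1-u)/k^2$. We have $\sqrt{\lambda_{\min}}\ge0.72$ and $2\sqrt N/k\ge1.88$, so (\ref{E:key}) implies
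$$
1.35\le1.27\sqrt u+(1.44+\sqrt k)\,\eta
\le1.27\sqrt u+0.38(1-u)\le1.27 .
$$
This contradiction proves the first statement.

For the second one it is enough to consider schemes with $\Delta:=\log\Det W\le5/k^2$. For these, $\eta=O(k^{-2})$, $\lambda_j=1+O(1/k)$ and $\|G-I\|_\HS^2\le(2+O(1/k))\Delta$. Then (\ref{E:key}) gives $k\sqrt\Delta\ge2-O(1/k)$. \qed

Schumacher and Alber \cite{SA} noted that their optimal $(N,2)$-POVMs require an even dimension. In their setting every effect has trace $k/2$ by definition. In Theorem \ref{T:odd} the traces are free, and the loss is bounded from below.

\section{Estimation with perturbed reflections}

We start from the phase-point operators of the discrete Wigner function, see \cite{Woo} for odd primes and \cite{Leo} for general dimensions. Their use for symmetric measurements in odd dimensions is described by Appleby \cite{App}.

\begin{example}\label{X:refl}
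Let $|y\>$, $y\in{\mathbb Z}_k$, be the standard basis. For integers $u,v$ define
$$
\Pi_{u,v}|y\>=e^{\im\pi v(u-2y)/k}\,|u-y\>.
$$
This is a unitary with square $I$, so it is self-adjoint. Up to a constant phase, $\Pi_{u,v}\Pi_{u',v'}$ maps $|y\>$ to $e^{2\pi\im(v-v')y/k}|y+u-u'\>$. Hence two of these operators are orthogonal unless their indices agree modulo $k$.

Put $h=k$ if $k$ is odd, and $h=k/2$ if $k$ is even. The operator
$$
P_x=\Pi_{2a,2b},\qquad x=(a,b),
$$
depends only on $x\in\Omega:={\mathbb Z}_h^2$. The $P_x$ are orthonormal, and substitution in the definition gives
\begin{equation}\label{E:refl}
\tr P_x=\frac1h,\qquad P_xP_{x'}P_x=P_{2x-x'} .
\end{equation}
For odd $k$ they form a basis of the self-adjoint matrices. For even $k$ we complete them to an orthonormal basis by the $\Pi_{u,v}$ with $0\le u,v<k$ and $u,v$ not both even. These {\bf remaining reflections} are traceless, because $\Tr\Pi_{u,v}$ is $0$ for odd $u$ and $1+(-1)^v$ for even $u$.

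Omitting $P_0$ from this basis leaves a scheme, but a poor one when $h$ is large. We have $\<P_x^\circ,P_{x'}^\circ\>=-h^{-2}$ for $x\ne x'$, and these small numbers add up coherently. For $h\ge2$ the matrix $G$ has the eigenvalue $1/(h^2-1)$ once and the eigenvalue $h^2/(h^2-1)$ with multiplicity $h^2-2$. Its other eigenvalues are $1$. Hence $\Det W\sim h^2/e$, and in one direction the average error is $h^2-1$ times that of a complementary scheme. \qed
\end{example}

The idea of the improvement is to add $P_0/h$ to each $P_x$ with $x\ne0$, which would cancel the inner products $-h^{-2}$. To keep the square equal to $I$ to first order, the perturbation has to anticommute with $P_x$. By (\ref{E:refl}), this forces an extra term $-P_{2x}/h$. Its effect on the Gram matrix can be cancelled by perturbing $P_{2x}$, which brings in $P_{3x}$, and so on. We let these corrections decrease linearly to zero over $L$ steps.

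Let $\nu(k)$ be the number of divisors of $k$, and put
$$
\delta_k=\Big(\frac{\nu(k)^2}{k}\Big)^{1/5}.
$$
The divisor bound $\nu(k)=O_\varepsilon(k^\varepsilon)$ gives $\delta_k^2=O_\varepsilon(k^{-2/5+\varepsilon})$ for every $\varepsilon>0$.

\begin{thm}\label{T:main}
There are absolute constants $C$ and $k_0$ with the following property. For every $k\ge k_0$ there is a scheme of $k^2-1$ two-outcome von Neumann measurements, independent of $r$ and of the unitarily invariant prior $\mu$, such that
\begin{itemize}
\item[(i)] $1\le\Det W\le1+C\delta_k^2$,
\item[(ii)] $\|W-I\|_\HS\le C\delta_k$ and $N\le\Tr W\le N+C\delta_k^2$,
\item[(iii)] $V(\theta)\le(1+C\delta_k)\,r^{-1}I$ for every state.
\end{itemize}
\end{thm}

\proof
We use the notation of Example \ref{X:refl}. Let $L\ge1$ be an integer with $L^3\le h^2$, and let $c_j=(L+1-j)/L$ for $1\le j\le L+1$. For $x\in\Omega$ set
\begin{equation}\label{E:Y}
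Y_x=\frac1h\sum_{j=1}^Lc_j\sum_{d\in\Omega:\ jd=x}\big(P_{x-d}-P_{x+d}\big),
\qquad B_x=P_x+Y_x .
\end{equation}
By (\ref{E:refl}), $Y_x$ is traceless and anticommutes with $P_x$. Therefore $\tr B_x=1/h$ and $B_x^2=I+Y_x^2$. In particular,
$$
S_x={\rm sign}(B_x)=B_x(I+Y_x^2)^{-1/2}
$$
is a self-adjoint unitary. Our observables are the $S_x$ with $x\ne0$, together with the remaining reflections if $k$ is even. Their number is $k^2-1$.

Put $g_j=\gcd(j,h)$. The map $d\mapsto jd$ on $\Omega$ takes $h^2/g_j^2$ values, each of them $g_j^2$ times. Also,
\begin{equation}\label{E:Gamma}
\Gamma:=\sum_{j=1}^{L+1}g_j\le\sum_{g|h}g\,\frac{L+1}{g}\le2L\,\nu(k).
\end{equation}

\medskip
{\bf The Gram matrix of the $B_x^\circ$.} Let $e_x$ be the standard basis of ${\mathbb R}^\Omega$, let $\one=\sum_xe_x$, and define
$$
Q_j=\sum_{d\in\Omega}e_{jd}\,e_{(j+1)d}^t\qquad(j\ge0).
$$
The coefficient of $P_{x'}$ in $Y_x$ is the $(x,x')$ entry of $h^{-1}\sum_{j=1}^Lc_j(Q_{j-1}^t-Q_j)$. We have $Q_0^t=\one e_0^t$, $c_1=1$ and $c_{L+1}=0$. So the coefficient matrix of the $B_x$ is
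$$
K=I+\frac1h\one e_0^t+M,\qquad
M=\frac1h\sum_{j=1}^L\big(c_{j+1}Q_j^t-c_jQ_j\big).
$$
The Gram matrix of the $B_x^\circ$ is $KK^t-h^{-2}\one\one^t$, which equals
$$
(I+M)(I+M)^t+\frac1h\Big((I+M)e_0\one^t+\one e_0^t(I+M)^t\Big).
$$
Let $H_0$ be obtained from it by deleting the row and column indexed by $0$. The deletion removes the terms $e_0\one^t$ and $\one e_0^t$. Since the Euclidean length of $\one$ is $h$,
\begin{equation}\label{E:three}
\|H_0-I\|_\HS\le\|M+M^t\|_\HS+\|MM^t\|_\HS+2\|Me_0\| .
\end{equation}
We bound the three terms in turn.

The pair $(jd,(j+1)d)$ determines $d$ by subtraction. Thus $Q_j$ is a zero-one matrix with $h^2$ ones. A common one of $Q_i$ and $Q_j$ must come from the same $d$, and this $d$ satisfies $(i-j)d=0$. For distinct $i,j\in\{1,\dots,L\}$ there are at most $L^2$ such $d$. It follows that
$$
\Big\|\sum_{j=1}^LQ_j\Big\|_\HS^2\le Lh^2+L^4\le2Lh^2 .
$$
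Because $c_{j+1}-c_j=-1/L$, we have $M+M^t=-(hL)^{-1}\sum_{j=1}^L(Q_j+Q_j^t)$. Hence
$$
\|M+M^t\|_\HS\le\sqrt{8/L}.
$$

The row sums of $Q_j$ are at most $g_j^2$, and the column sums are at most $g_{j+1}^2$. So its operator norm is at most $g_jg_{j+1}$. For the unnormalized Schatten $4$-norm this gives
$$
\|Q_j\|_{S_4}\le\big(g_j^2g_{j+1}^2h^2\big)^{1/4}\le\sqrt h\,\frac{g_j+g_{j+1}}2 .
$$
By the triangle inequality $\|M\|_{S_4}\le2\Gamma/\sqrt h$, and so
$$
\|MM^t\|_\HS=\|M\|_{S_4}^2\le\frac{4\Gamma^2}{h}.
$$

Finally, $\|Q_je_0\|=g_{j+1}$ and $\|Q_j^te_0\|=g_j$, which gives $\|Me_0\|\le2\Gamma/h$. Substituting in (\ref{E:three}), we arrive at
\begin{equation}\label{E:H0}
\|H_0-I\|_\HS\le\sqrt{\frac8L}+\frac{8\Gamma^2}{h}.
\end{equation}

\medskip
{\bf Replacing $B_x$ by $S_x$.} Since $0\le|B_x|-I\le Y_x^2/2$, we have
$$
\|S_x-B_x\|_2=\big\|\,|B_x|-I\,\big\|_2\le\tfrac12\|Y_x\|_4^2 .
$$
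Fix $j$ and a sign, and let $U_x=\sum_{jd=x}P_{x\pm d}$. This sum is nonempty for $h^2/g_j^2$ values of $x$, and then it consists of $g_j^2$ orthonormal unitaries. Its operator norm is at most $g_j^2$ and $\|U_x\|_2=g_j$, so $\|U_x\|_4^4\le g_j^6$. Therefore
$$
\Big(\sum_x\|U_x\|_4^4\Big)^{1/4}\le g_j\sqrt h .
$$
Minkowski's inequality applied to (\ref{E:Y}) yields $(\sum_x\|Y_x\|_4^4)^{1/4}\le2\Gamma/\sqrt h$. Taking traceless parts is a contraction for $\|\cdot\|_2$, and we obtain
\begin{equation}\label{E:SB}
\Big(\sum_x\|S_x^\circ-B_x^\circ\|_2^2\Big)^{1/2}\le\frac{2\Gamma^2}{h}.
\end{equation}

\medskip
{\bf The error matrix.} Choose $L=\lfloor(h/\nu(k)^2)^{2/5}\rfloor$. For large $k$ we have $L\ge1$ and $L^3\le h^2$. By (\ref{E:Gamma}), both $L^{-1/2}$ and $\Gamma^2/h$ are $O(\delta_k)$. All implied constants from now on are absolute.

Let $T$ be the coordinate matrix of the traceless parts of our observables, and let $T_0$ be the same matrix with $B_x$ in place of $S_x$. The remaining reflections are orthonormal, traceless and orthogonal to every $P_x$. So $T_0T_0^t$ is the direct sum of $H_0$ and an identity matrix. By (\ref{E:H0}), $\|T_0T_0^t-I\|_\HS=O(\delta_k)$, and in particular the operator norm of $T_0$ is bounded. By (\ref{E:SB}), $\|T-T_0\|_\HS=O(\delta_k)$. Hence $H=TT^t$ satisfies
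$$
\|H-I\|_\HS=O(\delta_k).
$$
For large $k$ the matrix $T$ is thus invertible, and the observables form a scheme.

All $\eta_i$ vanish, and $G$ is $H$ rescaled to have unit diagonal. Using $\log H_{ii}\le H_{ii}-1$, we get
$$
\log\Det W=\sum_i\log H_{ii}-\log\Det H\le\Tr\varphi(H)=O(\delta_k^2),
$$
because $\varphi(\lambda)\le(\lambda-1)^2$ for $\lambda\ge1/2$. With Proposition \ref{P:det} this proves (i).

Now (\ref{E:phi}) and (\ref{E:det}) show that $\sum_j(\lambda_j-1)^2=O(\delta_k^2)$. The eigenvalues of $W$ are $1/\lambda_j$ and $\sum_j\lambda_j=N$, so
$$
\|W-I\|_\HS^2=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j^2},\qquad
\Tr W-N=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}.
$$
This proves (ii). Lastly, (\ref{E:V}) gives $rV(\theta)\le(T^tT)^{-1}$, and $T^tT$ has the same spectrum as $H$. This proves (iii). \qed

By Proposition \ref{P:det}, every scheme has $\Tr W\ge N$, and the largest eigenvalue of $W$ is at least $1$. So the scheme of Theorem \ref{T:main} is asymptotically optimal for the determinant, the trace and the largest eigenvalue at once. The proposition also applies to the prior concentrated at the maximally mixed state, and shows that $V(0)$ always has an eigenvalue at least $1/r$. Part (iii) therefore means that the scheme is asymptotically minimax, among schemes, for the variance in the worst direction and the worst state.

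\section{Conclusion}

Schemes with the smallest possible number of two-outcome measurements have been compared by their average mean quadratic error matrix. The value given by complementary observables, which is the exact optimum for a qubit, is the asymptotic optimum along all dimensions. It is approached by omitting one phase-point operator and slightly perturbing the others that have nonzero trace. No Hadamard matrix or finite field is needed.

In odd dimensions the value is never reached. For large odd $k$ and every $\varepsilon>0$, the two theorems give
$$
\frac{4-o(1)}{k^2}\le R_k-1\le O_\varepsilon(k^{-2/5+\varepsilon}).
$$
The true order of $R_k-1$ between these bounds is not determined here, and neither is the set of even $k$ with $R_k=1$.

\end{document}
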